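# Optimal High-Probability Rates for Stochastic DR-Submodular Maximization with Nonnegative Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close to $(1-1/e)OPT$ one can get, with probability $1-\delta$ and uniformly in the dimension, when maximizing a monotone DR-submodular function over a convex set of bounded radius with $T$ stochastic gradients. Let $\lambda=\ln(1/\delta)/T$. The best known additive error is of order $\lambda^{1/2}$, which is optimal if the stochastic gradients may have either sign. We determine the optimal error in two models in which they are nonnegative.

In the first model, the stochastic gradients are bounded coordinatewise by a known vector of bounded norm. We prove lower bounds of order $\lambda^{4/5}$ for a fixed positive smoothness constant and $\lambda^{3/4}$ for unrestricted smoothness, and we match both up to powers of $\ln T$. At constant confidence, the same exponents hold even if every sample function is monotone DR-submodular and can be evaluated repeatedly.

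In the second model, only the third moment of the gradient norm is bounded. The optimal error is then $\Theta(T^{-1/2}+\lambda^{2/3})$ for the average value of the iterates, and the same up to logarithms for a single output point.

## 1 INTRODUCTION

Continuous functions with diminishing returns, called DR-submodular functions, model budget allocation and arise as relaxations of submodular set functions [2, 3]. They need not be concave, but the monotone ones can be maximized within a factor $1-1/e$. Often the objective is an expectation,
$$\max_{x\in\mathcal C}F(x)=\max_{x\in\mathcal C}\mathbb E_z[\tilde F(x,z)],\tag{1}$$
and only stochastic gradients are available. With $T$ of them, SCG++ [8] and boosted Projected Gradient Ascent (PGA) [19] reach $(1-1/e)OPT-O(T^{-1/2})$ in expectation.

Becker, Gao, Zadouri and Mirzasoleiman [1] began the study of how likely these methods are to fail. For smooth objectives and bounded noise, they bound the average value of boosted PGA by $(1-1/e)OPT-O(\sqrt\lambda)$ with probability $1-\delta$, where $\lambda=\ln(1/\delta)/T$. None of the bounds they state decays faster.

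Their model requires only the expectation $F$ to be monotone, and in that generality a two-point test shows that $\sqrt\lambda$ is optimal. The test, however, uses negative gradient estimates. In budget allocation with a random customer, or in the multilinear extension of a random coverage function, every sampled marginal gain is nonnegative.

We determine how far the bounds of [1] can be improved for such oracles. All results are uniform in the dimension and concern feasible sets of bounded radius.

- For nonnegative gradients below a known vector of bounded norm, every algorithm has error $\Omega(\lambda^{4/5})$ at a fixed positive smoothness constant, and $\Omega(\lambda^{3/4})$ if smoothness is unrestricted (Theorem 1).
- At constant confidence, these exponents persist when the samples are monotone DR-submodular and their values and derivatives can be evaluated at many points (Theorem 2).
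- A mirror-ascent form of boosted PGA matches Theorem 1 up to powers of $\ln T$, for every value of the smoothness constant (Theorem 3).
- For nonnegative gradients with a bounded third moment, the optimal error of the average value is $\Theta(T^{-1/2}+\lambda^{2/3})$. A single output point loses only logarithmic factors (Theorem 4).

**Table 1.** Optimal error below $(1-1/e)OPT$, up to powers of $\ln T$. The last column uses the confidence level of Corollary 1 in [1].

| Stochastic gradients | Error | At $\delta=e^{-\sqrt T}$ |
|---|---|---|
| Bounded, either sign, $F$ smooth (known) | $\lambda^{1/2}$ | $T^{-1/4}$ |
| Nonnegative, bounded third moment | $T^{-1/2}+\lambda^{2/3}$ | $T^{-1/3}$ |
| Nonnegative, bounded coordinatewise | $\lambda^{3/4}$ | $T^{-3/8}$ |
| Nonnegative, bounded coordinatewise, $F$ smooth | $\lambda^{4/5}$ | $T^{-2/5}$ |

## 2 RELATED WORK

**Stochastic DR-submodular maximization.** PGA attains the ratio $1/2$ at rate $T^{-1/2}$ [9], and Stochastic Continuous Greedy attains $1-1/e$ at rate $T^{-1/3}$ [14]. Variance reduction [8] and non-oblivious search [5, 19] give $1-1/e$ at rate $T^{-1/2}$. Logarithmic regret is known under strong DR-submodularity [15], which we do not assume. We know of no earlier dimension-free rate faster than $T^{-1/2}$ for general monotone DR-submodular objectives with noisy gradients.

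**Lower bounds.** Hassani et al. [8] show that $\epsilon^{-2}$ queries are optimal in their model. This is consistent with our upper bounds, which restrict the oracle and measure error in units of a coordinatewise gradient bound. Our hard function follows the symmetry-gap method [17], where the objective looks like $1-e^{-U}$ unless a query correlates with a hidden set; see also [13, Appendix B]. We combine this with a statistical test and track the gradient norm and smoothness needed to hide the set.

**Tools used in the algorithms.** The slack in inequality (2) below also underlies the density-dependent ratios of Feldman, Naor and Schwartz [4]. We borrow second-order corrections from [16], cancellation of variance by a penalty from [18], and log-barrier bonuses from [12, 20]. Our selection step uses successive halving [10] with slowly falling thresholds, as in [6, 7]. The new point is that the slack in (2) pays for the variance of nonnegative gradients at a dimension-free price.

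## 3 BACKGROUND AND PROBLEM FORMULATION

**DR-submodular functions.** Let $\mathcal X=\prod_{i=1}^n[0,\bar x_i]$. A continuously differentiable $F:\mathcal X\to\mathbb R_+$ is monotone DR-submodular if $\nabla F(x)\ge\nabla F(y)\ge0$ whenever $x\le y$. Such a function is concave along nonnegative directions. Writing $\vee,\wedge$ for the coordinatewise maximum and minimum, we therefore have
$$F(y)\le F(x\vee y)\le F(x)+\langle\nabla F(x),\,y-x\wedge y\rangle.\tag{2}$$
We call $\langle\nabla F(x),x\wedge y\rangle$ the *overlap*. The analyses in [1, 19] discard it.

**Stochastic maximization.** Let $\mathcal C\subseteq\mathcal X$ be nonempty, compact and convex. Put $OPT=\max_{\mathcal C}F$ and $\alpha=1-1/e$. A query at any $x\in\mathcal X$ returns a fresh random vector $g$ with mean $\nabla F(x)$, whose law depends only on $x$. An algorithm knows $\mathcal X,\mathcal C,T,\delta$ and the quantities in the assumptions below. Only queries are counted.

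The algorithm outputs a list of at most $T$ feasible points. Its *error* is $\alpha\,OPT$ minus the average of $F$ over the list. This covers both a single output and the average value studied in [1]. An error $\epsilon$ is *unavoidable* for a class if every algorithm with $T$ queries has error at least $\epsilon$, with probability greater than $\delta$, on some instance in the class.

Throughout, $T\ge4$, $\delta\le1/32$ and $\lambda=\ln(1/\delta)/T\le1$. Norms are Euclidean. The constants $c,C>0$ and those in $O(\cdot)$ are absolute.

## 4 OPTIMAL HIGH-PROBABILITY BOUNDS

Assumption 1 will be combined with either Assumption 2 or Assumption 3.

**Assumption 1.** Every $x\in\mathcal C$ has $\|x\|\le R$, and $g\ge0$ almost surely at every query point.

**Assumption 2.** There is a known vector $b$ with positive entries and $\|b\|\le G$ such that $g\le b$ almost surely at every query point. The gradient $\nabla F$ is $L$-Lipschitz on $\mathcal X$, where $L=\infty$ means no restriction.

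**Assumption 3.** At every query point, $\mathbb E\|g\|^3\le G^3$.

For example, sampled marginal gains of nonnegative monotone submodular functions $f_z$ lie between $0$ and $b_i=\sup_z f_z(\{i\})$. Additive Gaussian noise does not satisfy Assumption 1.

Rescaling the argument and the value of $F$ preserves both $\kappa:=LR/G$ and the error divided by $GR$. Hard instances may therefore have any convenient $G$ and $R$. We describe the algorithms for $G=R=1$.

We first record what standard testing arguments give.

**Proposition 1.** *For linear objectives, the following errors are unavoidable:*

*(a) $cGR\lambda^{1/2}$, if $0\le g\le b$ in Assumptions 1 and 2 is replaced by $|g|\le b$;*

*(b) $cGR\lambda$, under Assumptions 1 and 2;*

*(c) $cGR\lambda^{2/3}$, under Assumptions 1 and 3;*

*(d) $cGR\,T^{-1/2}$, under Assumption 1 with $\|g\|\le G$ almost surely.*

By (a) and (d), a rate faster than $T^{-1/2}$ is impossible if we drop nonnegativity or replace the coordinatewise bound by a norm bound. The proof is in Appendix A.2.

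### 4.1 Lower Bounds for Coordinatewise Bounded Gradients

Define
$$\varphi(\lambda)=\min\Big\{\lambda^{3/4},\ \max\{\lambda,\ \kappa^{1/5}\lambda^{4/5}\}\Big\}.$$

**Theorem 1.** *For all $G,R>0$ and $L\in[0,\infty]$, the error $cGR\,\varphi(\lambda)$ is unavoidable under Assumptions 1 and 2.*

The construction has optimum about $p$ and surrounds each optimal coordinate with about $m$ decoys. An algorithm can then exceed the ratio $\alpha$ by only $O(1/m)$. We make half of the coordinates worse by a factor $1-\gamma$, where $\gamma$ is a large multiple of $1/m$. The better half cannot be identified with confidence $1-\delta$ if $p\gamma^2\lesssim\lambda$, which costs an error of order $p\gamma$.

Hiding the optimum requires $GR\asymp\sqrt m$ and $LR^2\asymp pm$. The constraint $p\le1$ then gives the exponent $3/4$, and the smoothness constraint gives $4/5$. The proof is in Appendices A.3 and A.4.

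The oracle in that proof is unbiased, but we do not realize it as the gradient of a sample function. The next theorem gives the same exponents in $T$ for instances of the form (1).

**Theorem 2.** *Fix $G,R>0$, $L\in[0,\infty]$ and an integer $N$. Consider an algorithm that draws $T$ independent samples $z_1,\dots,z_T$ and makes at most $N$ adaptive evaluations. Each evaluation returns the value and all existing derivatives of a chosen $\tilde F(\cdot,z_t)$ at a chosen point.*

*In sufficiently high dimension, there is an instance of (1) with monotone DR-submodular sample functions, satisfying Assumptions 1 and 2 with $g=\nabla\tilde F(x,z)$, on which the error is at least $cGR\,\varphi(1/(T\ln T))$ with probability at least $1/3$.*

Thus reusing samples or evaluating their Hessians, as variance-reduced methods do, cannot improve the exponents. The proof is in Appendix A.5.

### 4.2 A Matching Algorithm

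Scale $b$ up so that $\|b\|=1$, and set
$$\theta=\frac{\varphi(\lambda)}{\lambda}\ge1,\quad \Lambda=\ln T,\quad \ell=3\ln\frac T\delta,\quad \nu=\frac1{2000\,\theta^2},\quad \mu=\frac{\nu}{1000}.$$
We perturb the weight of boosted PGA to $\pi(s)=e^{s-1}+4\nu\,\mathbf 1\{\tfrac14\le s\le\tfrac12\}$, which lies in $[1/e,1]$.

Each coordinate is split into layers $j=0,\dots,J$ of capacity $c_{ij}=2^j\theta b_i$, with $J$ chosen so that every $c_{iJ}\ge1$. Put $\tau_j=4^{-j}/T$, $x(u)_i=\sum_jc_{ij}u_{ij}$, and
$$\mathcal K=\Big\{u\in[0,1]^{n\times(J+1)}:\ x(u)\in\mathcal C,\ \ \sum_i\sum_{j\ge1}c_{ij}^2u_{ij}\le2\Big\}.$$
For an array $f$, write $[f]=\sum_{i,j}b_ic_{ij}f_{ij}$. Let $[f]_0$ and $[f]_+$ be the parts of this sum with $j=0$ and $j\ge1$. Operations on arrays are entrywise, and a quantity with one index is constant in the other. The regularizer is
$$\Psi(u)=-16\ell\,[\ln(u+\tau)]_0+\mu^{-1}\big[(u+\tau)\ln(1+u/\tau)-u\big]_+.$$

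At iteration $t=1,\dots,T$, *layered boosted ascent* does the following.

1. Let $u_t$ maximize the concave function $\sum_{t'<t}[a_{t'}u]-\Psi(u)$ over $\mathcal K$, and put $x_t=x(u_t)$.
2. Draw $s_t$ with density $1/(s\Lambda)$ on $[1/T,1]$ and query $g_t$ at $s_tx_t$. Put $r_{t,i}=s_t\pi(s_t)g_{t,i}/b_i$ and $\rho_t=s_tr_t$.
3. Put $M_{t,i}=\max_{t'\le t}(u_{t',i0}+\tau_0)^{-1}$, with $M_0=0$. Let $\beta_t$ equal $4\ell(M_t-M_{t-1})$ on layer $0$ and zero elsewhere. Set $a_t=r_t-\frac14\rho_tu_t+\beta_t$.

As in boosted PGA, the queries may lie outside $\mathcal C$ if $0\notin\mathcal C$.

**Theorem 3.** *Under Assumptions 1 and 2, layered boosted ascent satisfies, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^TF(x_t)\ge\Big(1-\frac1e\Big)OPT-C\,GR\,\varphi(\lambda)\ln^3T.$$
*With $T$ further queries, one can select a single iterate whose error is at most $C\,GR\,\varphi(\lambda)\ln^6T$ with probability at least $1-\delta$.*

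In layer $0$, the overlap cancels the variance one coordinate at a time. The higher layers have little total weight, so their noise causes only a small relative error, which the perturbation of $\pi$ recovers. The proof is in Appendix A.6. We have not optimized the constants or logarithms.

**Corollary 1.** *Let $G=R=1$ in Assumptions 1 and 2. For small $\epsilon$, the number of queries needed to find a point of error at most $\epsilon$ with probability $1-\delta$ is $\tilde\Theta(\epsilon^{-5/4}\ln(1/\delta))$ if $L=1$, and $\tilde\Theta(\epsilon^{-4/3}\ln(1/\delta))$ if $L=\infty$. Here $\tilde\Theta$ hides powers of the logarithm of the number of queries.*

### 4.3 Gradients with a Bounded Third Moment

Without a coordinatewise bound, the term $T^{-1/2}$ is unavoidable. The dependence on $\delta$ can still be improved by a small change to boosted PGA.

Let $\eta=\lambda^{1/3}$ and $x_1\in\mathcal C$. At iteration $t$, draw $s_t$ with density $1/(2\sqrt s)$ on $(0,1]$ and query $g_t$ at $s_tx_t$. Put $\tilde g_t=g_t\mathbf 1\{\|g_t\|\le1/\eta\}$ and $h_t=\sqrt{s_t}\,e^{s_t-1}\tilde g_t$. With $\mathcal P_{\mathcal C}$ the Euclidean projection, update
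$$x_{t+1}=\mathcal P_{\mathcal C}\Big(x_t+\frac{d_t}{\sqrt T}\Big),\qquad d_t=\Big(1-\frac\eta2\langle h_t,x_t\rangle\Big)h_t+\|h_t\|\,(\eta h_t-s_tx_t)_+.\tag{3}$$

**Theorem 4.** *Under Assumptions 1 and 3, the iterates (3) satisfy, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^TF(x_t)\ge\Big(1-\frac1e\Big)OPT-GR\Big(\frac{14}{\sqrt T}+75\lambda^{2/3}\Big).$$
*With $T$ further queries, one can select a single iterate whose error is at most $C\,GR(T^{-1/2}+\lambda^{2/3}\ln^5T)$ with probability at least $1-\delta$. The error $cGR(T^{-1/2}+\lambda^{2/3})$ is unavoidable.*

In particular, the average value keeps the rate $T^{-1/2}$ for failure probabilities as small as $\exp(-T^{1/4})$. The last term of $d_t$ raises the coordinates where $x_t$ is small relative to the sampled gradient, which creates overlap where it is needed. The proof is in Appendix A.7.

## 5 CONCLUSION

Nonnegative stochastic gradients allow better high-probability guarantees at the ratio $1-1/e$ than the general noise model of [1]. With coordinatewise bounds, the optimal exponent of $\lambda$ is $4/5$ at fixed smoothness and $3/4$ in general. With a bounded third moment, it is $2/3$, alongside a $T^{-1/2}$ term.

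Two cases remain open. If $g\ge0$ and only $\|g\|\le G$ is assumed, our results place the confidence term between $\lambda^{3/4}$ and $\lambda^{2/3}$. If every sample is DR-submodular and Assumption 2 holds, they determine the exponent of $T$ but not the dependence on $\delta$.

## A PROOFS

### A.1 Background on Concentration and Testing

For an adapted sequence, $\mathbb E_tZ_t$ or $\bar Z_t$ denotes the expectation given the history before step $t$. We use the following standard bound.

**Lemma 1.** *Let $\zeta,q>0$, and let $Z_t\le1/\zeta$ be bounded and adapted. Except with probability at most $e^{-q}$,*
$$\sum_t(Z_t-\bar Z_t)<\zeta\sum_t\mathbb E_tZ_t^2+q/\zeta.$$

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\sum_t(\zeta Z_t-\zeta\bar Z_t-\zeta^2\mathbb E_tZ_t^2)$ is a supermartingale. Apply Markov's inequality. ∎

The Bretagnolle–Huber inequality [11, Theorem 14.2] states that, for any event $\mathcal E$,
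$$P_1(\mathcal E)+P_2(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P_1\|P_2)}.\tag{4}$$
We also use the chain rule for KL divergence and the bound $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\le(q-q')^2/(q'(1-q'))$.

### A.2 Proof of Proposition 1

For (a)–(c), take $\mathcal C=\{x\in\mathbb R^2_+:x_1+x_2\le1\}$ and $F=\epsilon x_j$, with $j\in\{1,2\}$ unknown. If the mean of the output list has $j$-th coordinate at most $1/2$, the error is at least $(\alpha-\frac12)\epsilon$.

**(a)** Let $\epsilon=\sqrt\lambda/4$, and let $g$ have independent $\pm1$ entries with the correct means. The two runs have KL divergence at most $3\epsilon^2T$. By (4), some $j$ has failure probability at least $\frac14\delta^{3/16}>\delta$.

**(b), (c)** Let the sample function be $Ax_j$ with probability $p$ and zero otherwise, so $\epsilon=Ap$. If all samples are zero, the output does not depend on $j$. Some $j$ therefore has failure probability at least $\frac12(1-p)^T$. For $p=\lambda/4$, this is at least $\frac12\sqrt\delta>\delta$. Take $A=1$ for (b) and $A=p^{-1/3}$ for (c).

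**(d)** Let $\mathcal C$ consist of the nonnegative $k\times8$ matrices with row sums at most $1$, where $k=8T$. Let $S$ contain one uniformly random entry of each row. The oracle returns a uniformly random basis vector $e_i$ with $i\in S$. Then $F=k^{-1}\sum_{i\in S}x_i$, $OPT=G=1$ and $R=\sqrt k$. At most $T$ rows are seen, so the expected output value is at most $T/k+1/8=1/4$. By Markov's inequality, for some $S$ the error is at least $\alpha-\frac12$ with probability at least $1/2$. ∎

### A.3 The Hard Function

Let $m\ge4$, $w\in\mathbb R^n_+$ and $S\subseteq\{1,\dots,n\}$. On $[0,1]^n$, define
$$U=\langle w,x\rangle,\quad V=\sum_{i\in S}w_ix_i,\quad d=\Big(V-\frac{U+2}m\Big)_+,\quad \Phi_{w,S}=1-(1-d)e^{d-U}.$$
Where $d=0$, this equals $1-e^{-U}$ and does not involve $S$.

**Lemma 2.** *If $\sum_{i\in S}w_i\le1+1/m$, then $\Phi=\Phi_{w,S}$ is monotone DR-submodular with values in $[0,1]$. Its gradient is $3\|w\|^2$-Lipschitz and satisfies $0\le\nabla\Phi\le w$. If also $\sum_{i\in S}w_i\ge1-1/m$, then $\Phi(\mathbf 1_S)\ge1-4/m$.*

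*Proof.* Since $V\le U$ and $V\le1+1/m$, we have $d\le U$ and $d\le1-2/m$. Hence $d\le\Phi\le1$. Put $\xi_i=1/m$ for $i\in S$ and $\xi_i=1+1/m$ otherwise. On both sides of the hyperplane $V=(U+2)/m$,
$$\partial_i\Phi=w_ie^{d-U}(1-\xi_id)\in[0,w_i],$$
so the gradient is continuous. On the side where $d=0$, the second derivatives are $-w_iw_je^{-U}$. On the other side,
$$\partial_i\partial_j\Phi=-w_iw_je^{d-U}\,\xi_i\xi_j\Big(\frac1{\xi_i}+\frac1{\xi_j}-1-d\Big).$$
The last factor is at least $1-2/m-d\ge0$. All second derivatives thus lie in $[-3w_iw_j,0]$. Integrating along segments gives DR-submodularity and the Lipschitz bound. At $\mathbf 1_S$ we have $U=V$, so $\Phi\ge d\ge(1-1/m)^2-2/m\ge1-4/m$. ∎

### A.4 Proof of Theorem 1

If $\kappa<\lambda$, then $\varphi(\lambda)=\lambda$ and Proposition 1(b) applies. Otherwise, $\theta=\varphi(\lambda)/\lambda\ge1$ satisfies $\theta^4\lambda\le1$ and $\theta^5\lambda\le\kappa$. For a small absolute constant $c_0\le1/100$, set
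$$\gamma=\frac1{5\theta^2},\qquad m=\lceil40/\gamma\rceil,\qquad p=c_0\theta^4\lambda.\tag{5}$$

**The instance.** The coordinates form $k$ rows and $2m$ columns, and the columns are split into two sides of $m$ each. Let $\mathcal X$ be the unit cube, and let $\mathcal C$ consist of its points with row sums at most $1$.

Given $\sigma\in\{1,2\}$, put $w_i=1/k$ on side $\sigma$ and $w_i=(1-\gamma)/k$ on the other side. Let $S$ contain one uniformly random entry of side $\sigma$ in each row, chosen independently. Put $F=p\,\Phi_{w,S}$. By Lemma 2, $OPT\ge p(1-4/m)$.

The oracle draws independent uniform $\omega_1,\omega_2\in[0,1]$ and returns
$$g_i=\frac2k\,\mathbf 1\Big\{\omega_{\mathrm{side}(i)}\le\frac k2\,\partial_iF(x)\Big\}.$$
It is unbiased, with $b_i=2/k$. Taking $R=\sqrt k$ gives $GR=2\sqrt{2m}=O(\theta)$. The smoothness constant is at most $6pm/k$. Multiplied by $R/G$, this is $O(p\sqrt m)=O(c_0\theta^5\lambda)$, which is at most $\kappa$ for small $c_0$.

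**The set stays hidden.** Define the *reference run* by replacing $F$ with $p(1-e^{-U})$ in the oracle. Given $\sigma$, this run is independent of $S$.

For fixed $x$, the quantity $V$ is an average of $k$ independent $[0,1]$-valued variables, and its mean is at most $U/m$. Hoeffding's inequality gives $\mathbb P(d>0)\le e^{-8k/m^2}$. Choose $k$ so that $2Te^{-8k/m^2}<\delta$. Except with probability less than $\delta$, all queries and outputs of the reference run then have $d=0$. In that case the true run, with the same randomness, coincides with it.

**The side stays hidden.** At a query $x$, let $z=k^{-1}\sum_ix_i$. The reference answer consists of two independent bits. Under either value of $\sigma$, their means lie between
$$q_-=\tfrac p2(1-\gamma)e^{-z}\quad\text{and}\quad q_+=\tfrac p2e^{-(1-\gamma)z}\le\tfrac12.$$
Since $q_+-q_-\le q_+\gamma(1+z)$, each bit contributes KL divergence at most
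$$\frac{2(q_+-q_-)^2}{q_-}\le\frac{p\gamma^2(1+z)^2e^{-(1-2\gamma)z}}{1-\gamma}\le5p\gamma^2.$$
The divergence between the two reference runs is therefore at most $10p\gamma^2T\le\ln(1/\delta)/250$.

Let $\hat x$ be the mean of the output list. Apply (4) to the event that $\hat x$ has at least as much mass on side $2$ as on side $1$. For some $\sigma$, with probability at least $\frac14\delta^{1/250}\ge2\delta$, at least half of the mass lies outside side $\sigma$. Then $U(\hat x)\le1-\gamma/2$. By concavity, the list's average of $1-e^{-U}$ is at most
$$1-e^{-1+\gamma/2}\le\alpha-\frac{\gamma}{2e}.$$

With probability greater than $\delta$, the true error is thus at least
$$p\Big(\frac\gamma{2e}-\frac4m\Big)\ge0.08\,p\gamma\ge cGR\,\theta\lambda.$$
This holds on average over $S$, and hence for some $S$. ∎

### A.5 Proof of Theorem 2

In this proof put $\lambda=1/(T\ln T)$. If $\kappa<\lambda$, use the instance of Proposition 1(b) with $p=1/(4T)$, whose failure probability is at least $3/8$. Otherwise use the parameters (5), with $k$ rows, $6m$ columns and the same row constraints. Below, $o(1)$ refers to $k\to\infty$ with everything else fixed.

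**The instance.** Let $S$ contain one uniformly random entry of each row, chosen independently. A sample function is zero with probability $1-p$. Otherwise, draw independent weights $w_i\in\{0,2/k\}$, where $2/k$ has probability $1/2$ for $i\in S$ and $(1-\gamma)/2$ for $i\notin S$. The sample is $\Phi_{w,S}$ if $\sum_{i\in S}w_i\le1+1/m$, and $1-e^{-U}$ if not.

By Lemma 2, every sample is monotone DR-submodular with partial derivatives at most $b_i=2/k$. As before, $GR=O(\theta)$, and the smoothness requirement holds for small $c_0$. Since $\sum_{i\in S}w_i\to1$ in probability, $OPT\ge p(1-4/m-o(1))$.

**The posterior of $S$.** Tell the algorithm which samples are zero, and reveal the weights of the others. With probability at least $7/8$, the number $T'$ of nonzero samples is at most $8pT$. Condition on such a value of $T'$, so that $\gamma^2T'\le c_0/\ln T$.

Let $n_i$ count the samples with $w_i\ne0$. Under the posterior, the rows of $S$ are independent, and entry $i$ has probability proportional to $((1+\gamma)/(1-\gamma))^{n_i}$ within its row. Call a row *flat* if its counts differ by at most $1/(3\gamma)$. Since $\ln\frac{1+\gamma}{1-\gamma}\le3\gamma$, each posterior probability in a flat row is at most $e/(6m)\le1/(2m)$.

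Given $S$, the means of the counts differ by at most $\gamma T'/2\le1/(9\gamma)$. A row is therefore flat if each count is within $1/(9\gamma)$ of its mean. By Hoeffding's inequality, it fails to be flat with probability at most $12m\,T^{-2/(81c_0)}$. This is at most $1/(4m)$ for small $c_0$, because $m=O(T)$. With probability $1-o(1)$, at most $k/(2m)$ rows are not flat. Condition on such weights and on the algorithm's coins.

**The set stays hidden.** In a reference run, answer evaluations of each nonzero sample using $1-e^{-U}$. Its queries and outputs are now fixed. At each query, the posterior mean of $V$ is at most $U/(2m)+1/m$. Hence $V<(U+2)/m$ except with probability $e^{-k/(2m^2)}$. In that case the sample agrees with $1-e^{-U}$ in a neighborhood of the query. A union bound over the $N$ queries shows that the two runs coincide with probability $1-o(1)$.

For each output $x$, the quantity $v=k^{-1}\sum_{i\in S}x_i$ has posterior mean at most $1/m$. With probability $1-o(1)$, all outputs have $v\le3/(2m)$.

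Fix such $x$ and $S$, and draw fresh weights. Then $\mathbb EV=v$, so $d=0$ with probability $1-o(1)$, uniformly in $x$ and $S$. Also $\mathbb EU\le1-\gamma+\gamma v\le1-\gamma/2$. Jensen's inequality gives $F(x)\le p(\alpha-\gamma/(2e)+o(1))$.

For large $k$, the error is therefore at least $0.08\,p\gamma\ge cGR\,\theta\lambda$ with probability at least $7/8-o(1)$. Some fixed $S$ attains this probability. ∎

### A.6 Proof of Theorem 3

Subtracting $F(0)\ge0$ from $F$ can only increase the error, so assume $F(0)=0$. We use the following selection lemma, proved in Appendix A.8.

**Lemma 3.** *Consider a finite list of distributions on $[0,1/\eta]$, with $\eta$ known. Let $\bar V$ be the list's average of $\mathbb E[X-\eta X^2]$. Using at most $T$ samples, one can select a member that satisfies $\mathbb EX\ge\bar V-O(\ell\Lambda^4/(\eta T))$ with probability at least $1-\delta/2$.*

Let $y$ be optimal. For each $i$, take the least $j$ with $c_{ij}\ge y_i$, put $u^*_{ij}=y_i/c_{ij}$, and set the other entries to zero. If this $j$ is positive, then $c_{ij}^2u^*_{ij}\le2y_i^2$. Thus $u^*\in\mathcal K$ and $x(u^*)=y$. The definitions give, for $u\in\mathcal K$,
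$$[1]_0=\theta,\quad[2^ju]_+\le\frac2\theta,\quad[u]_+\le\frac1\theta,\quad[\tau]_+\le\frac\theta T,\quad0\le r_t^2\le\rho_t\le r_t\le1.\tag{6}$$

Define
$$A_t=r_t(u^*-u_t)-\tfrac14\rho_tu_tu^*+\tfrac18\rho_tu_t^2,\qquad B_t=\bar r_t(u^*-u_t)-\bar\rho_tu_tu^*+\tfrac1{16}\bar\rho_tu_t^2,$$
and $\Gamma_t=\Lambda[\bar\rho_tu_t^2]\ge0$. We bound the error in terms of $B_t$, bound the sum of the $A_t$ on every run, and then compare the two. The index $t$ is dropped where it is clear.

**Lemma 4.** *For every $t$,*
$$(\alpha+\nu)OPT-(1+\tfrac32\nu)F(x_t)+\Gamma_t/32\le\Lambda[B_t]+O(\theta\lambda).$$

*Proof.* Let $\psi(s)=F(sx)$. For each $i$, the sum $\sum_jc_{ij}u_{ij}u^*_{ij}$ is at most both $x_i$ and $y_i$. Hence $(sx)\wedge y\ge s\,x(uu^*)$. Apply (2) at $sx$, multiply by $\pi(s)$ and integrate, using $\int_0^1\pi=\alpha+\nu$. This gives
$$(\alpha+\nu)OPT\le\int_0^1\pi\,(\psi+\psi')\,ds+\Lambda[B]-\frac{\Gamma}{16}+\frac1T,\tag{7}$$
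where $1/T$ bounds the remaining terms for $s<1/T$. The part $e^{s-1}$ of $\pi$ contributes exactly $F(x)$ to the integral.

To bound the other part, put $u'=u\,\mathbf 1\{u\le\theta^{-2}\}$ and $x'=x(u')$. Then $0\le x-x'\le\theta^2x(u^2)$. Since $\sum_{j'\le j}c_{ij'}\le2c_{ij}$,
$$\|x'\|^2\le2\sum_{i,j}c_{ij}u'_{ij}\sum_{j'\le j}c_{ij'}u'_{ij'}\le\frac4{\theta^2}\sum_{i,j}c_{ij}^2u'_{ij}\le\frac{12}{\theta^2}.$$
In the last sum, layer $0$ contributes at most $1$ and the other layers at most $2$.

Let $E=\min\{6\kappa\theta^{-2},\sqrt{12}\,\theta^{-1}\}$. Monotonicity, together with either smoothness or $\|\nabla F\|\le1$, gives
$$F(x)\ge F(sx+(1-s)x')\ge\psi(s)+(1-s)\langle\nabla F(sx),x'\rangle-E.$$
Concavity gives $\psi\ge s\psi'$. For $s\le1/2$, it follows that
$$\psi+\psi'\le(1+s)\big(\psi+(1-s)\psi'\big)\le\tfrac32\Big(F(x)+E+\theta^2\langle\nabla F(sx),x(u^2)\rangle\Big).$$
Now $\Gamma=\int_{1/T}^1s\pi(s)\langle\nabla F(sx),x(u^2)\rangle\,ds$, and $s\pi(s)\ge1/9$ on $[1/4,1/2]$. Therefore
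$$4\nu\int_{1/4}^{1/2}(\psi+\psi')\,ds\le\tfrac32\nu(F(x)+E)+54\nu\theta^2\,\Gamma.$$
Here $54\nu\theta^2\le1/32$. By the choice of $\theta$, we also have $\nu E=O(\min\{\kappa\theta^{-4},\theta^{-3}\})=O(\theta\lambda)$. Substitute into (7). ∎

**Lemma 5.** *On every run,*
$$\sum_t\big([A_t]-\mu[r_tu_t]_+\big)+4\ell[M_Tu^*]_0\le O(\theta\ell\Lambda).$$

*Proof.* Let $D$ be the Bregman divergence of $\Psi$. By first-order optimality, the objective in step 1 at any $v\in\mathcal K$ is at most its maximum minus $D(v,u_t)$. Adding $[a_tv]$, maximizing over $v$ and telescoping gives
$$\sum_t[a_t(u^*-u_t)]\le\Psi(u^*)-\min_{\mathcal K}\Psi+\sum_t\sup_v\big\{[a_t(v-u_t)]-D(v,u_t)\big\}.\tag{8}$$

Put $H=1+\ln(1+T)$. The entropy entries of $\Psi$ lie between $0$ and $u\ln(1+4^jT)\le2^jHu$. By (6),
$$\Psi(u^*)-\min_{\mathcal K}\Psi\le16\ell\theta H+2H/(\mu\theta)=O(\theta\ell\Lambda).$$

A nonzero entry of $\beta_t$ occurs only where $u_t+\tau_0=1/M_t$. Also $1/(1+\tau_0)\le M_t\le T$ for $t\ge1$. Consequently,
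$$\beta_t(u_t+\tau_0)\le4\ell,\qquad\sum_t\beta_t(u_t+\tau_0)=4\ell\sum_t\frac{M_t-M_{t-1}}{M_t}\le4\ell H.\tag{9}$$

We bound each supremum in (8) entrywise over $v>-\tau$, omitting the weights $b_ic_{ij}$. In layer $0$, put $z=a(u+\tau)/(16\ell)\in[0,1/2]$. The supremum is
$$16\ell\big(-\ln(1-z)-z\big)\le16\ell z^2\le\tfrac18\rho u^2+\tau^2+\tfrac12\beta(u+\tau).$$
In the other layers $0\le a\le r$, and the supremum is
$$\mu^{-1}(u+\tau)(e^{\mu a}-1-\mu a)\le\mu r(u+\tau).$$
Finally, $a(u^*-u)=A+\frac18\rho u^2+\beta(u^*-u)$, and $\sum_t\beta_t=4\ell M_T$ on layer $0$. Substitute these into (8) and use (6) and (9). ∎

**Lemma 6.** *With probability at least $1-\delta/2$,*
$$\sum_t[B_t]\le10\mu\sum_t[\bar r_tu_t]+O(\theta\ell\Lambda).$$

*Proof.* Fix a coordinate of layer $0$. We make three uses of Lemma 1, each with $q=\ell$.

First take $Z=-r$, for every $\zeta\in\{j/(2T):1\le j\le T\}$. One of these values lies in $[1/(4M_T),1/(2M_T)]$, and so is at most $(u_t+1/T)/2$ for all $t$. Multiplying its bound by $u^*$ gives
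$$\sum_t(\bar r-r)u^*\le\tfrac12\sum_t\bar\rho uu^*+\tfrac12+4\ell M_Tu^*.$$
Next, $Z=\rho uu^*$ and $\zeta=1$ give
$$\tfrac14\sum_t\rho uu^*\le\tfrac12\sum_t\bar\rho uu^*+\ell/4.$$
Last, $Z=ru-\frac18\rho u^2$ satisfies $Z^2\le\rho u^2$, so $\zeta=1/16$ gives
$$\sum_t(Z-\bar Z)\le\tfrac1{16}\sum_t\bar\rho u^2+16\ell.$$
Adding the three inequalities yields $\sum_t(B_t-A_t)\le4\ell M_Tu^*+17\ell$, except with probability $(T+2)e^{-\ell}$.

By Markov's inequality, the coordinates where this fails have total weight $\sum b_i^2\le1/T$, except with probability $T(T+2)e^{-\ell}\le\delta/4$. Since $B_t-A_t\le2$ always,
$$\sum_t[B_t-A_t]_0\le4\ell[M_Tu^*]_0+O(\theta\ell).\tag{10}$$

For the other layers, let $W_t=[A_t-\mu r_tu_t]_+$. It lies between $-(1+\mu)[ru]_+$ and $[ru^*]_+$. By (6), $|W|\le2/\theta$ and $W^2\le(2/\theta)([ru]+[ru^*])$. Moreover, $[B]_+\le\bar W+\mu[\bar ru]$.

Put $\Sigma=\sum_t[\bar r_tu_t]$ and $\Sigma^*=\sum_t[\bar r_tu^*]$. Lemma 1 with $Z=-W$ and $\zeta=\mu\theta$ shows that, except with probability $e^{-\ell}\le\delta/4$,
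$$\sum_t[B_t]_+\le\sum_tW_t+2\mu\Sigma^*+3\mu\Sigma+O(\theta\ell).$$
Combining this with (10) and Lemma 5 gives
$$\sum_t[B_t]\le2\mu\Sigma^*+3\mu\Sigma+O(\theta\ell\Lambda).$$
The definition of $B_t$ gives $\Sigma^*\le\sum_t[B_t]+2\Sigma$. Substitute and rearrange. ∎

**The average value.** We have $\Lambda[\bar r_tu_t]\le F(x_t)\le OPT$ and $\ell/T=O(\lambda\Lambda)$. Average Lemma 4 over $t$, apply Lemma 6, and divide by $1+\frac32\nu$. Since $(\alpha+0.99\nu)/(1+\frac32\nu)\ge\alpha+0.04\nu$, with probability at least $1-\delta/2$ we obtain
$$\frac1T\sum_t\Big(F(x_t)-\frac{\Gamma_t}{40}\Big)\ge(\alpha+0.04\nu)OPT-O(\theta\lambda\Lambda^3).\tag{11}$$
This proves the first claim.

**A single point.** Condition on a run satisfying (11). For each $x_t$, draw fresh $s$ and $g$ as in step 2, and put $X=\Lambda s\langle g,x_t\rangle\in[0,\Lambda]$. Then $F(x_t)-1/T\le\mathbb EX\le F(x_t)$ and $X\le e\Lambda[ru_t]$.

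Cauchy–Schwarz and (6) give $[ru]^2\le2\theta[\rho u^2]+2[ru]/\theta$. Hence $\mathbb EX^2\le15\Lambda(\theta\Gamma_t+OPT/\theta)$. For $\eta=10^{-6}/(\theta\Lambda)$, this yields
$$\eta\,\mathbb EX^2\le\Gamma_t/40+0.04\nu\,OPT.$$
By (11), $\bar V\ge\alpha\,OPT-O(\theta\lambda\Lambda^3)$. Lemma 3 loses a further $O(\theta\lambda\Lambda^6)$. ∎

### A.7 Proof of Theorem 4

The lower bound follows from Proposition 1(c) and (d). The upper bound rests on an inequality between variance and overlap.

**Lemma 7.** *If $h,z,y\ge0$, $\|y\|\le1$ and $\eta\|h\|\le1$, then*
$$\tfrac\eta2\langle h,y\rangle^2\le\langle h,z\wedge y\rangle+\|h\|\,\langle(\eta h-z)_+,y\rangle.$$

*Proof.* Assume $h\ne0$, and put $v=h/\|h\|$ and $\epsilon=\eta\|h\|$. In each coordinate,
$$\epsilon(v\wedge y)^2\le v\,(z\wedge y)+y\,(\epsilon v-z)_+.$$
Indeed, if $z\ge y$, the first term on the right suffices. Otherwise the right side is at least $(v\wedge y)(z+(\epsilon v-z)_+)\ge\epsilon v(v\wedge y)$.

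Sum over the coordinates and multiply by $\|h\|$. Then use $\langle v,y\rangle^2=\langle v\wedge y,v\vee y\rangle^2\le2\|v\wedge y\|^2$. ∎

Assume $F(0)=0$ as before, and let $y$ be optimal. Put
$$P_t=\langle h_t,x_t\rangle,\qquad Q_t=\langle h_t,y\rangle,\qquad I_t=\langle h_t,(s_tx_t)\wedge y\rangle\in[0,Q_t].$$
Assumption 3 gives $\mathbb E\|g-\tilde g\|\le\eta^2$ at every point. Integrating (2) at $sx_t$ against $e^{s-1}$ therefore gives
$$\alpha\,OPT-F(x_t)\le2\,\mathbb E_t[Q_t-P_t-I_t]+\eta^2.\tag{12}$$

Let $\beta_t$ now denote the last term of $d_t$ in (3). Maximizing a quadratic in each coordinate shows that
$$\langle\beta_t,x_t\rangle\le\frac{\eta^2\|h_t\|^3}{4s_t}\le\frac{\eta^2}4\|\tilde g_t\|^3.$$
Lemma 7 and $P^2-PQ+Q^2\ge(P^2+Q^2)/2$ then give
$$W_t:=Q_t-P_t-I_t+\tfrac\eta4(P_t^2+Q_t^2)\le\langle d_t,y-x_t\rangle+\tfrac{\eta^2}4\|\tilde g_t\|^3.$$

We apply Lemma 1 twice with $q=2\ln(1/\delta)=2\eta^3T$. The total failure probability is at most $2\delta^2\le\delta/2$.

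First, $Z=\eta^3\|\tilde g\|^3$ and $\zeta=1$ give $\sum_t\|\tilde g_t\|^3\le4T$. By Hölder's inequality, $\sum_t\|h_t\|^2\le3T$. We have $0\le d_t\le2h_t$, and $\|y-x_1\|^2\le2$ because both vectors are nonnegative. Telescoping squared distances in (3) gives
$$\sum_t\langle d_t,y-x_t\rangle\le\sqrt T+\frac1{2\sqrt T}\sum_t\|d_t\|^2\le7\sqrt T.$$
Hence $\sum_tW_t\le7\sqrt T+\eta^2T$.

Second, $P,Q\le1/\eta$ implies $|W|\le\frac32\max\{P,Q\}$. Taking $Z=-W$ and $\zeta=\eta/18$ gives
$$\sum_t\mathbb E_t\Big[Q_t-P_t-I_t+\frac\eta8P_t^2\Big]\le7\sqrt T+37\eta^2T.$$
Together with (12), this yields
$$\frac1T\sum_t\Big(F(x_t)-\frac\eta4\mathbb E_tP_t^2\Big)\ge\alpha\,OPT-\frac{14}{\sqrt T}-75\eta^2,$$
which proves the first claim.

For selection, use fresh samples $X=2\sqrt s\,\langle\tilde g,x_t\rangle\in[0,2/\eta]$. They satisfy $F(x_t)-\eta^2\le\mathbb EX\le F(x_t)$ and $\mathbb EX^2\le4e^2\,\mathbb E_tP_t^2$. Lemma 3 with parameter $\eta/(16e^2)$ loses a further $O(\lambda^{2/3}\Lambda^5)$. ∎

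### A.8 Proof of Lemma 3

**The procedure.** Let $H$ now be the largest integer with $H2^H\le T$. Put $N_j=2^{H-1-j}$ and $K_j=\lceil N_j/2\rceil$. Start with an empty pool. At level $j=0,\dots,H-1$, do the following.

1. Add $N_j$ independent uniformly random members of the list, treating repetitions as distinct.
2. Score each pool member by the mean of $X-\eta(1-(j+\frac12)/H)X^2$ over $2^j$ fresh samples.
3. Keep the $K_j$ members with the highest scores.

Output the last survivor. The pool has at most $2N_j\le4K_j$ members, so at most $H2^H\le T$ samples are used.

For each member, define $V_j=\mathbb E[X-\eta(1-j/H)X^2]$. This is nondecreasing in $j$, and $V_H=\mathbb EX$. The scored variable lies in $[0,X]$. With $\zeta=\eta/(2H)$, Lemma 1 gives, at level $j$ and for any $d>0$,
$$\mathbb P(\text{score}\le V_j-d)\le e^{-\zeta2^jd},\qquad\mathbb P(\text{score}\ge V_{j+1}+d)\le e^{-\zeta2^jd}.\tag{13}$$

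**Choosing a scale.** Put $\epsilon_1=1536H^2\ell/(\eta2^H)$ and $\epsilon=(H+2)\epsilon_1=O(\ell\Lambda^4/(\eta T))$. We may assume $\bar V>\epsilon$, since otherwise any member will do.

For a uniformly random member, $Y=(V_0-\bar V+\epsilon)_+$ lies in $[0,1/\eta]$ and has mean at least $\epsilon$. There is therefore $\Delta\in(0,1/\eta]$ such that $f:=\mathbb P(Y\ge\Delta)$ satisfies $f\Delta\ge\epsilon_1$. Otherwise, integrating the tail would give $\mathbb EY\le(1+H)\epsilon_1$.

Set $d=\Delta/(2H)$. For every $j$,
$$\zeta2^jd\cdot fN_j\ge192\ell.\tag{14}$$
Since $fN_0\ge768\ell$ and $fN_{H-1}\le1$, some level $j_0$ has $fN_{j_0}\in[8\ell,16\ell)$. For $j\ge j_0$, (14) gives $q_j:=e^{-\zeta2^jd}\le e^{-12}$.

**Good members survive.** Put $k_j=\lceil fN_j/2\rceil\le K_j$ and $v_j=\bar V-\epsilon+\Delta-2d(j-j_0)$. We show by induction that, for $j_0\le j\le H$, at least $k_j$ members at level $j$ have $V_j\ge v_j$. Level $H$ consists of the output. At level $j_0$, a Chernoff bound for the newly added members gives the claim except with probability $e^{-\ell}$.

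Suppose the claim holds at a level $j<H$, and fix $k_j$ such members. Consider two events:

- At least $\lceil k_j/2\rceil=k_{j+1}$ of the fixed members score above $v_j-d$.
- At most $K_j/2$ members with $V_{j+1}<v_{j+1}$ score above $v_j-d$.

The scores are independent given the pool. By (13), (14) and a union bound over subsets, both events hold except with probability
$$2^{k_j}q_j^{k_j/2}+2^{4K_j}q_j^{K_j/2}\le2q_j^{k_j/4}\le2e^{-\ell}.$$

If all the high-scoring fixed members are kept, the claim holds at level $j+1$. If one is discarded, every kept member scores above $v_j-d$. Then at least $\lceil K_j/2\rceil\ge k_{j+1}$ kept members have $V_{j+1}\ge v_{j+1}$, and the claim holds again.

The total failure probability is at most $(2H+1)e^{-\ell}\le\delta/2$. Outside this event, the output satisfies $\mathbb EX=V_H\ge v_H\ge\bar V-\epsilon$. ∎
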